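# Key Length versus PCR Rounds: The Secure Storage Capacity of a DNA Wiretap Channel with Adaptive Readers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret PCR primers give an authorized reader (Bob) an advantage over an eavesdropper (Eve) when data is hidden in background DNA. We ask how long the secret must be if Eve can also run PCR and choose her primers adaptively. In our model, at most $M$ oligos are mixed into a much larger random background, primer selection is ideal, and reads are noise-free. Bob may select $O(M)$ oligos in $r$ rounds, while Eve may read a fixed fraction of the pool in any number of rounds. For every fixed $r$, we show that the critical key length is of order $M/(\log M)^{2^r-2}$, and we determine the secure storage capacity exactly at this scale. If the background is polynomially larger than $M$ and the key has a sufficiently large constant times $\log M$ bits, then $\log_2(\ln M/\ln\ln M)+O(1)$ rounds are necessary for a positive rate and sufficient for the full rate.

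## I. Introduction

Clelland, Risca and Bancroft [2] proposed hiding information-bearing DNA molecules (oligos) in a large quantity of background DNA. A key tells Bob which primers will amplify the hidden oligos by Polymerase Chain Reaction (PCR). Eve lacks the key and spends most of her reads on background.

Vippathalla and Kashyap [1] turned this idea into a wiretap channel. Suppose that $M$ oligos of length $L\sim\beta\log M$ are stored, and that Bob and Eve miss each oligo with probabilities $p_0$ and $q_0\ge p_0$, respectively. They proved that the secure storage capacity is $(1-1/\beta)(q_0-p_0)$. They also suggested that $o(\log M)$ key bits, spent on primers, would create such a channel.

Their introduction points out a danger: Eve may infer primers from one round of sequencing and use them in the next. Their model does not cover this attack, because it fixes Eve's channel independently of the code and the key. We therefore ask how much key it takes to maintain Bob's advantage when both parties have the same laboratory tools. The answer depends on a resource absent from [1], namely the number of rounds of PCR that *Bob* performs.

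### A. Our proposed strategy: Storing primers in the pool

Suppose that Bob's primers select $s$ background oligos along with $m\ll s$ of Alice's. Eve then sees only a slight excess of oligos under the correct primers, and a key of length of order $m^2/s$ conceals this excess. With $s$ of order $M$, a key of length $k$ hides about $\sqrt{kM}$ oligos.

Each hidden oligo carries a logarithmic number of secret bits. These oligos can therefore hold a new key of length about $\sqrt{kM}\log M$, which specifies Bob's primers for the next round. The data is stored in the last such layer.

### B. Main contribution

We prove that this strategy is optimal in a model with ideal selection, noise-free reads and a random background unknown to Alice. Theorem 1 gives the exact capacity for every fixed number of rounds. The critical key lengths for $r=1,2,3,4$ are of order

$$M,\qquad M/\log^2M,\qquad M/\log^6M,\qquad M/\log^{14}M .$$

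Theorem 2 treats short keys. For a polynomially larger background, it determines the necessary number of rounds up to an additive constant.

The main difficulty is the converse, which applies to all codes in the model, including those with decoys or pointers between oligos. Eve must attack all of Bob's rounds with a single large sample, although his later primers may depend on oligos that she has never seen.

### C. Related work

The closest work is [1], which extends the shuffling-sampling channel of Shomorony and Heckel [3]. Gehani, LaBean and Reif [4] attacked DNA steganography by repeated separation, exploiting redundancy in the plaintext. Recent work uses pools of primers as queries for private information retrieval [5], and duplicated random pools as one-time pads [6]. We know of no earlier capacity result in which Eve chooses primers adaptively.

Maurer [7] studied adversaries who read only part of a large random string. In the related bounded-storage model, short keys suffice with non-adaptive reading [8]. There, both users have access to the random string. Here Alice cannot see the background and can only add to it.

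Our proofs borrow several ideas. The quadratic cost $m^2/s$ is the square-root law of covert communication [9], [10], and passing secrets between blocks is a form of chaining [11]. Our secrecy analysis follows the strong soft-covering method of Goldfeld, Cuff and Permuter [12], [13]. Simulating an honest party and asking its likely queries goes back to Impagliazzo and Rudich [14]; see also [15]. We implement this attack with exponential weights [16] and an online-to-batch argument [17].

### D. Notation

We write $\log$ for $\log_2$ and $[J]$ for $\{1,\dots,J\}$. Key lengths and mutual information are in nats. "With high probability" means with probability $1-o(1)$ as $M\to\infty$, and $f\asymp g$ means $f=\Theta(g)$. For $s>0$ and $m\ge0$, let

$$\psi(s,m):=(s+m)\ln\Big(1+\frac ms\Big)-m=\int_0^m\frac{m-u}{s+u}\,du .$$

This function is homogeneous of degree one and increasing in $m$, and

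$$\frac{m^2}{2(s+m)}\le\psi(s,m)\le\frac{m^2}{2s}.\tag{1}$$

We use Chernoff–Hoeffding bounds, which also hold for sampling without replacement [18]. We also use Freedman's inequality [19]. It states that a martingale starting at $0$, with increments bounded by $u$ and total conditional variance at most $v$, ever reaches $t>0$ with probability at most $\exp(-t^2/(2v+2ut/3))$.

### E. Organization

Section II defines the model and states the capacity theorem. Section III treats short keys. Both theorems are proved in Section IV, using two lemmas proved in Appendices A and B. Section V discusses the limits of the model.

## II. A DNA Wiretap Channel Model with Adaptive Readers

Let $\Omega=\{0,1\}^L$ and $n=2^L$. The *background* $B\subseteq\Omega$ contains each sequence independently with probability $\lambda=N/n$, and is initially unknown to all parties. Throughout, we assume that

$$\frac{L}{\log M}\to\beta,\qquad\frac{\log N}{\log M}\to\gamma,\qquad1\le\gamma<\beta,$$

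and that $N/M$ grows faster than every power of $\log M$. Put $\ell:=\ln(1/\lambda)\sim(\beta-\gamma)\ln M$. Fix constants $b>1$ and $0\le p_0<q_0<1$, and abbreviate

$$\bar p:=1-p_0,\qquad\eta:=1-q_0,\qquad\Delta:=q_0-p_0 .$$

*Alice* has a message $W$, uniform on $\mathcal W=[\lceil2^{MLR}\rceil]$. She shares with Bob an independent key $K$, uniform on a set $\mathcal K$, of length $k=\ln|\mathcal K|$. She maps $(W,K)$, possibly at random, to a set $X\subseteq\Omega$ with $|X|\le M$. The stored pool is $F=X\cup B$. Each of its elements is physically present in many copies, so reading does not deplete it.

*Bob* works in $r$ rounds. In round $j$, he uses $K$ and his earlier observations to choose a set $S_j\subseteq\Omega$, the sequences matched by his primers. He observes $Y_j=F\cap S_j\cap D$. Here $D$ is an independent random set that omits each sequence independently with probability $p_0$. He fails if he decodes $W$ incorrectly, or if he exceeds his budget, meaning that $|F\cap\bigcup_jS_j|>bM$.

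*Eve* knows the code and has unlimited rounds and computation. We let her *probe* one sequence at a time, adaptively, and learn whether it lies in $F$. She is stopped when she has found $\lfloor\eta N\rfloor$ oligos. If she probes at random, she misses each of Alice's oligos with probability $q_0+o(1)$, as in [1]. Her view, including her own randomness, is denoted by $Z$.

Given sequences $r=r_M$ and $k=k_M$, a rate $R$ is *achievable* if there are codes for which Bob's failure probability tends to zero and

$$\sup I(W;Z)\to0,$$

where the supremum is over Eve's strategies. The *secure storage capacity* $C_s$ is the supremum of the achievable rates. Define

$$C^*:=\Big(1-\frac\gamma\beta\Big)(q_0-p_0).$$

For $\gamma=1$, this is the capacity found in [1].

**Theorem 1.** *Fix $r\ge1$, and suppose that $k\,\ell^{2^r-2}/M\to\kappa\in[0,\infty)$. Then*

$$C_s=a_r(\kappa)\,C^*.$$

*Here $a_r(\kappa)$ is the supremum of those $a\in(0,1]$ for which there exist $s_1,\dots,s_r>0$ with*

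$$a+\sum_{j=1}^rs_j\le b,\qquad\eta\,\psi(s_r,a)\le\kappa_{r-1},\tag{2}$$

*where $\kappa_0=\kappa$ and $\kappa_j=\Delta\sqrt{2s_j\kappa_{j-1}/\eta}$. The supremum of the empty set is $0$.*

*Proof.* See Section IV. ∎

We have $a_r(0)=0$, $a_r(\kappa)>0$ for $\kappa>0$, and $a_r(\kappa)=1$ for all large $\kappa$. The variable $s_j$ is the part of Bob's budget spent on background in round $j$. For a single round and $\kappa>0$, $a_1(\kappa)$ is the largest $a\le1$ such that

$$(1-q_0)\Big(b\ln\frac b{b-a}-a\Big)\le\kappa .$$

In particular, one round and a key of length $o(M)$ give zero capacity.

## III. The Model with a Short Key

We now let the number of rounds grow. Put $r^*:=\log(\ln M/\ln\ln M)$.

**Theorem 2.** *There is a constant $A$, depending only on the parameters of the model, such that the following hold.*

1. *For any number of rounds, $C_s\le C^*$ if $k=o(ML)$, and $C_s=0$ if $k\le\ln M$.*
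2. *If $A\ln M\le k=o(ML)$ and $r\ge r^*+2$, then $C_s=C^*$.*
3. *If $\gamma>1$ and $k\le M^{1-c}$ for a constant $c>0$, then there is a constant $A'$ such that $C_s=0$ whenever $r\le r^*-A'$.*

*Proof.* See Section IV. ∎

Thus the $o(\log M)$ key bits suggested in [1] do not suffice against our adaptive Eve, but $O(\log M)$ bits do. When $\gamma>1$, increasing the key length from $A\ln M$ to $M^{0.99}$ saves Bob only a bounded number of rounds.

## IV. Proofs of Theorem 1 and Theorem 2

A message of rate $aC^*$ has $\ln|\mathcal W|\sim a\Delta\ell M$. We use this conversion in both parts of the proof.

### A. Achievability part

Let $g$ be the power of two with $1/(2\ell)<\lambda g\le1/\ell$. Partition $\Omega$ by prefixes into *classes* of size $g$. Each class corresponds to one primer.

A *layer* with parameters $(s,m,\epsilon)$, key set $\mathcal K'$ and payload set $\mathcal P$ is the following random codebook. Let $J=\lceil\exp((\eta+\epsilon\Delta/2)\ell m)\rceil$.

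- For each $\xi\in\mathcal K'$, the set $S_\xi$ includes each class independently with probability $s/N$.
- For each $(\xi,w,i)\in\mathcal K'\times\mathcal P\times[J]$, the codeword $X_{\xi,w,i}$ includes each element of $S_\xi$ independently with probability $\alpha=\lambda m/s$.

Let $(S^\circ,X^\circ)$ be a further set and codeword generated in the same way, independently of the codebook.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a constant $A(\epsilon)$ such that the following holds for large $M$. Suppose that $M/\ell\le s\le bM$, $M^{1/3}\le m\le s/\epsilon$, and*

$$\ln|\mathcal P|\le(1-\epsilon)\Delta\ell m,\qquad\ln|\mathcal K'|\ge\max\{(1+\epsilon)\eta\,\psi(s,m),\ A(\epsilon)\ln M\}.$$

*(a) Fix $(\xi,w,i)$. Let $X'$ be a random set with $\mathbb E|X'|\le M$, independent of the codebook, $B$ and $D$. A decoder given $\xi$ and $(B\cup X'\cup X_{\xi,w,i})\cap S_\xi\cap D$ recovers $w$ with error probability $O(1/\ell)$, averaged over the codebook.*

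*(b) With probability at least $1-e^{-n}$, the codebook has the following property. For every $w$ and every strategy making at most $(\eta+1/\ell)n$ probes, the view of $B\cup X_{\xi,w,i}$, with $(\xi,i)$ uniform, is within total variation distance $M^{-3}$ of the view of $B\cup X^\circ$.*

The proof is in Appendix A.

#### 1) Chaining the layers

Take $r=O(\ln\ell)$ independent layers satisfying Lemma 1, with parameters $(s^{(j)},m_j)$. Suppose that $\sum_jm_j/M$ and $\sum_j(s^{(j)}+m_j)/M$ stay below $1$ and $b$, respectively, by a constant margin.

Put $K_0=K$ and $K_r=W$. Alice draws independent uniform keys $K_1,\dots,K_{r-1}$. In layer $j$, she takes the codeword with key $K_{j-1}$, payload $K_j$ and a uniform index. She stores the union of these codewords. If it has more than $M$ elements, she stores nothing. Averaged over codebooks, this overflow has probability $\exp(-\Omega(M^{1/3}))$.

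Bob decodes $K_j$ in round $j$. By Lemma 1(a) and Chernoff bounds, he decodes correctly and stays within budget with high probability. By Markov's inequality, we can fix codebooks that have property (b), failure probability $o(1)$, and overflow probability at most $M^{-3}$.

Eve makes more than $(\eta+1/\ell)n$ distinct probes with probability $\exp(-\Omega(N/\ell^2))$, since each new probe finds background with probability $\lambda$. We may therefore truncate her strategy at that point.

Fix $W$, and replace the codewords of layers $1,2,\dots,r$, in this order, by the independent sets $X^\circ$ of those layers. When layer $j$ is replaced, $K_{j-1}$ no longer appears anywhere else. Conditionally on $K_j$ and on the sets stored in the other layers, Eve's strategy acts on the union of $B$ and the $j$th codeword alone. So each replacement changes her view by at most $M^{-3}$ in total variation. The final view is independent of $W$.

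It follows that $d:=\|P_{WZ}-P_WP_Z\|_1\le M^{-2}$ for every strategy. The bound $I(W;Z)\le d\ln(|\mathcal W|/d)$, valid for $|\mathcal W|\ge4$ [20, Lemma 1], now gives secrecy.

#### 2) Parameters for Theorem 1

Let $a,s_1,\dots,s_r$ satisfy (2), so that $\kappa>0$. After decreasing $a$ slightly, we have $a<1$ and both inequalities are strict. Set $s^{(j)}=s_jM$, $k_0=k$ and $m_r=aM$. For $1\le j<r$, put

$$m_j=\sqrt{\frac{2s_jMk_{j-1}}{(1+\epsilon)\eta}},\qquad k_j=\ln\big\lfloor\exp((1-\epsilon)\Delta\ell m_j)\big\rfloor,$$

and let $K_j$ have length $k_j$. By induction, $m_j\asymp M/\ell^{2^{r-j}-1}$, and $k_j\ell^{2^{r-j}-2}/M$ has a limit that tends to $\kappa_j$ as $\epsilon\to0$.

By (1), Lemma 1 applies to the first $r-1$ layers. For small $\epsilon$, it also applies to the last layer, with a payload of $(1-\epsilon)a\Delta\ell M$ nats. Hence $C_s\ge a_r(\kappa)C^*$.

#### 3) Parameters for Theorem 2

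Take $A=A(1/2)$ and use $r=\lceil r^*\rceil+2$ rounds. Fix $a\in(0,1)$, and put $s=(b-a)/3$ and $\kappa'=2\psi(s,a)$. Starting from $k_0=A\ln M\le k$, set, for $1\le j<r$,

$$s^{(j)}=\frac{sM}r,\qquad k_j=\min\{\sqrt{\ell Mk_{j-1}},\ \kappa'M\},\qquad m_j=\frac{3k_j}{\Delta\ell},$$

and let $K_j$ take $\lceil e^{k_j}\rceil$ values. By (1), $\psi(s^{(j)},m_j)=O(r/\ell)\,k_{j-1}$. So these layers satisfy Lemma 1 with $\epsilon=1/2$, and $\sum_{j<r}m_j=o(M)$.

Induction gives $k_j/M\ge\min\{\kappa',\ \ell(M\ell)^{-2^{-j}}\}$. For $j=r-1$, the second term is at least $\ell^{1/2-o(1)}$, so $k_{r-1}=\kappa'M$. This key supports a last layer with parameters $(sM,aM,\epsilon)$ for every small $\epsilon$. Hence $C_s\ge C^*$.

### B. Converse part

Fix a sequence of codes achieving a positive rate. We may assume that Bob is deterministic, and that his sets $S_j$ are disjoint on every input.

If Eve can list at most $\Lambda$ messages that include $W$ with probability at least $P$, then Fano's inequality gives

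$$I(W;Z)\ge P\,(\ln|\mathcal W|-\ln\Lambda)-\ln2.\tag{3}$$

If $k\le\ln M$, Eve guesses the key and imitates Bob. Then (3), with $\Lambda=1$ and $P=1/(2M)$, gives $I(W;Z)\to\infty$. This proves the second claim of Theorem 2(1).

For the remaining claims, fix a small $\epsilon\in(0,\eta/2)$ and put

$$\theta_1:=(\eta-2\epsilon)/\bar p\le1-\epsilon .$$

With high probability, each attack below makes at most $(\eta-\epsilon+o(1))n$ probes and hence is not stopped. We therefore ignore the stopping rule. We also ignore the rounding of sample sizes.

#### 1) A simulation of Bob

Let $S=\bigcup_jS_j$, and list its elements round by round. Given $(W,K,X)$, the indicators of $B$ and $D$ along this list are i.i.d. Apply Kolmogorov's maximal inequality to the first $(b+1)M/\lambda$ entries, and separately to the entries in $X$. On the event $|F\cap S|\le bM$, with high probability,

$$|B\cap S|=\lambda|S|+o(M),\quad\lambda|S\cap D|=\bar p\lambda|S|+o(M),\quad|X\cap S\cap D|=\bar p|X\cap S|+o(M).$$

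Also $|X\cap B|=o(M)$ with high probability.

*From now on, we write $S_j$ and $S$ for their intersections with $D$.* With high probability, Bob decodes correctly and

$$\lambda|S|+|X\cap S|\le\bar pbM+o(M),\qquad|X\cap D|\le\bar pM+o(M).\tag{4}$$

Eve draws her own copy of $D$, and independent copies $B_1,\dots,B_r$ of the background. She probes in $r$ stages, and stage $j$ does not use $B_j,\dots,B_r$. Let $Q_j$ be the set probed by the end of stage $j$, with $Q_0=\emptyset$.

A *run* is an execution of Bob's procedure, specified by a key value $\xi$ and sets $u_j\subseteq S_j\setminus Q_j$, in which round $j$ returns

$$Y_j=\Big(S_j\cap\big[(F\cap Q_j)\cup(B_j\setminus Q_j)\big]\Big)\cup u_j .$$

Eve can compute any run from its specification. The *true run* has $\xi=K$ and $u_j=U_j:=(X\cap S_j)\setminus Q_j$.

**Lemma 2.** *In the true run, $(W,K,X,D,Y_1,\dots,Y_r)$ has the same law as in Bob's actual decoding.*

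*Proof.* In round $j$, the true run sees $X$ together with the background $(B\cap Q_j)\cup(B_j\setminus Q_j)$. We replace this background by $B$ for $j=r,r-1,\dots,1$ in turn.

At step $j$, condition on $W,K,X,D,B_1,\dots,B_{j-1}$, on Eve's choices through stage $j$, and on $B\cap Q_j$. This determines the earlier rounds and $S_j$. Outside $Q_j$, the sets $B$ and $B_j$ are still independent backgrounds. Round $j$ examines only $S_j$, and later rounds examine only its complement. So the replacement preserves the law. ∎

Hence, with high probability, the true run decodes $W$ and satisfies (4). Below, $S_j$ refers to the true run unless another run is indicated.

To finish Theorem 2(1), let every $Q_j$ equal one uniformly random subset of $D$ of size $\theta_1|D|$. With high probability, $|\bigcup_jU_j|\le t:=(\Delta+2\epsilon)M+o(M)$. The true run is determined by $K$ and by the positions of $\bigcup_jU_j$ in the list of $S$. For $n'\le(b+1)M/\lambda$,

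$$\sum_{i\le t}\binom{n'}i\le\lambda^{-t}(1+\lambda)^{n'}\le\exp(\ell t+O(M)).\tag{5}$$

So (3) gives $\ln|\mathcal W|\le k+\ell t+O(M)$. Letting $\epsilon\to0$ proves $C_s\le C^*$ for $k=o(ML)$. This also completes Theorem 2(2).

#### 2) Learning a hidden set from a sample

Consider a finite family of *hypotheses* with a prior $\mu$. A hypothesis $h$ specifies two disjoint subsets $S_h,u_h$ of a ground set $\Omega_0$. We think of $S_h$ as a region rich in Alice's oligos, and of $u_h$ as a guess at some individual oligos. A *$\theta$-sample* $T$ consists of the first $\theta|\Omega_0|$ elements of a uniformly random ordering of $\Omega_0$.

**Lemma 3.** *There are $\zeta,\zeta'>0$, depending only on $\epsilon$ and $b$, such that the following holds for large $M$. Let $0<\theta\le1-\epsilon$, $\epsilon M\le s\le(b+1)M$ and $0<m\le M$. Suppose that $|u_h|\le m^2/(M\sqrt\ell)$ for all $h$. Let $X$ be fixed with $|X|\le M$, and let $B$ be i.i.d. with parameter $\lambda$ on $\bigcup_h(S_h\cup u_h)$, independently of $T$.*

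*From the ordered sample $T$ and $F\cap T$, one can deterministically compute a distribution $\bar\mu$ on hypotheses and a set $G\subseteq\bigcup_hu_h$ with the following property. For each fixed $h$ with $u_h\subseteq X$ and $\lambda|S_h|\le s$, except with probability $5\exp(-\zeta'\theta m^2/M)$:*

*(a) $|G|\le2M$;*

*(b) if*

$$\ln\frac1{\mu(h)}-\ell\,|(u_h\cap T)\setminus G|\le(1-\epsilon)\,\theta\,\psi(s,m),\tag{6}$$

*then at most $(1-\theta)m$ points $x\in(X\cap S_h)\setminus T$ satisfy $\bar\mu\{h':x\in S_{h'}\}\le\zeta^2\theta m/M$.*

The proof is in Appendix B. Eve follows the lemma with a *covering step*: she draws

$$\Big\lceil\frac M{\zeta^2\theta m}\ln\frac{\ell^2M}m\Big\rceil\tag{7}$$

independent hypotheses $h'$ from $\bar\mu$ and probes their sets $S_{h'}$. A point above the threshold in (b) is missed with probability at most $m/(\ell^2M)$. So when the conclusion of (b) holds, at most $(1-\theta+1/\ell)m$ elements of $X\cap S_h$ lie outside both $T$ and the drawn sets, except with probability $1/\ell$.

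#### 3) A coarse attack

Let $r=O(\ln\ell)$ and $\theta_0=\epsilon/r$. Given $H_1\ge\max\{k,\sqrt M\}$, define

$$\hat m_j=4\sqrt{(b+2)MH_j/\theta_0},\qquad H_{j+1}=H_j+\hat m_j\ln(n+1).\tag{8}$$

Let $\mathcal H_j$ be the family of partial runs $h=(\xi,u_1,\dots,u_{j-1})$ such that $|u_i|\le\hat m_i$ for $i<j$ and $\lambda|S_i(h)|\le(b+1)M$ for $i\le j$. Then $\ln|\mathcal H_j|\le H_j$. Eve knows this family after stage $j-1$. We call the sets $S_j(h)$, $h\in\mathcal H_j$, the *level-$j$ sets*.

In stage $j$, Eve does nothing if $\hat m_j>2M$. Otherwise, she probes a fresh $\theta_0$-sample of $D\setminus Q_{j-1}$. She applies Lemma 3 to $\mathcal H_j$, with the uniform prior and

$$S_h=S_j(h)\setminus Q_{j-1},\qquad u_h=\emptyset,\qquad s=(b+1)M,\qquad m=\hat m_j/2,$$

and then performs the covering step. Condition (6) holds by (1) and (8). Given $(W,K,X)$ and Eve's data before this stage, the true partial run is fixed and $B$ is i.i.d. outside $Q_{j-1}$. By (4) and induction on $j$, with high probability,

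$$|U_j|\le\hat m_j\quad\text{for all }j\le r.\tag{9}$$

We can now prove Theorem 2(3). Decrease $c$ so that $c<\min\{1/2,\gamma-1\}$, and take $H_1=M^{1-c}$. The samples use at most $\epsilon n$ probes. The covering steps use at most $M^{c/2+o(1)}$ sets, each of size $O(nM/N)$, and hence $o(n)$ probes.

As long as $H_j\le M$, (8) gives $H_{j+1}/M\le\ell^2\sqrt{H_j/M}$, and so

$$H_{j+1}/M\le\ell^4M^{-c2^{-j}}.$$

If $r\le r^*-\log(5/c)$, the right-hand side is at most $1$ for all $j\le r$. By (9), the true run is then among at most $e^M$ runs known to Eve. By (3), $\ln|\mathcal W|=O(M)$, which contradicts a positive rate.

#### 4) A sharp attack

Now let $r$ be fixed, as in Theorem 1, and assume $(r+2)\epsilon\le1$. Eve first performs the coarse attack with $H_1=(\kappa+\epsilon)M/\ell^{2^r-2}$. This fixes the sets $Q_j$, the families $\mathcal H_j$ and the true run. Her later probes do not alter them. The conditioning in the proof of Lemma 2 also shows that, with high probability,

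$$|(F\cap S_j)\setminus Q_j|\le(b+3)M\quad\text{for all }j.\tag{10}$$

By (4) and the pigeonhole principle, there are positive multiples $\sigma_0,\dots,\sigma_r$ of $\epsilon$ with

$$\sum_{j=0}^r\sigma_j\le\bar pb+(r+2)\epsilon,\qquad\sigma_0\le\bar p+2\epsilon,\tag{11}$$

for which the following event $\mathcal E$ has probability bounded away from zero along a subsequence of $M$:

- the true run decodes $W$ and satisfies (9);
- $|X\cap S|\le\sigma_0M$, and $\lambda|S_j|\le\sigma_jM$ for all $j\in[r]$.

We work along this subsequence. The assertions below hold on $\mathcal E$, apart from events of probability $o(1)$. Eve gives up if a step cannot be performed within the stated bounds.

Define $k_0=H_1$, and define $m_j$ and $k_j$ by

$$(1-\epsilon)\theta_1\psi(\sigma_jM,m_j)=k_{j-1},\qquad k_j=(1-\theta_1+3\epsilon)\ell m_j .\tag{12}$$

By (1) and (8),

$$m_j\asymp\hat m_j\asymp M/\ell^{2^{r-j}-1},\qquad H_j\asymp m_j^2/M,\qquad m_j^2/M\asymp\ell m_{j-1}\ \ (j\ge2).\tag{13}$$

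Eve probes one $\theta_1$-sample $T$ of $\Omega_0=D\setminus Q_r$, and reuses it at every level. To justify the reuse, we confine her further probes to a small family of sets. Let $\mathcal V_j$ consist of the unions of $Q_r$ with at most $(M/m_i)\ln^2\ell$ level-$i$ sets for each $i\le j$. This family is fixed before $T$ is drawn, and (13) gives

$$\ln|\mathcal V_j|=O(m_j\ln^2\ell).\tag{14}$$

Since $N/M$ exceeds every power of $\ell$, these level sets, and those of the coarse attack, cost $o(n)$ probes in total.

**Lemma 4.** *For each $j\le r$, Eve can probe a set $V_j\in\mathcal V_j$, built from $O((M/m_i)\ln\ell)$ level-$i$ sets for each $i\le j$, such that*

$$|U_j\setminus(T\cup V_j)|\le(1-\theta_1+o(1))\,m_j .$$

*Proof.* If $m_j>M$, the sample alone gives the bound, with $V_j=Q_r$. So assume $m_j\le M$. We use Lemma 3 with $(\theta,s,m)=(\theta_1,\sigma_jM,m_j)$.

For $j=1$, take the uniform prior on $\mathcal H_1$, with $S_h=S_1(h)\setminus Q_r$ and $u_h=\emptyset$. Then (6) holds by (12), and the covering step gives $V_1$.

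Let $j\ge2$, and write $U=U_{j-1}$. For a probed set $V\in\mathcal V_{j-1}$, a *pass with $V$* applies Lemma 3 to those $h=(\xi,u_1,\dots,u_{j-1})\in\mathcal H_j$ for which

$$u_{j-1}\cap V\subseteq F,\qquad|(F\cap V\cap S_{j-1}(h))\setminus Q_{j-1}|\le(b+3)M .$$

It uses $S_h=S_j(h)\setminus V$, $u_h=u_{j-1}\setminus V$ and $\mu(h)\propto\lambda^{|u_h|}$. The true partial run qualifies, by (10).

*The prior.* Fix $(\xi,u_1,\dots,u_{j-2})$. Give each $x\in S_{j-1}(h)\setminus Q_{j-1}$ the weight $\mathbf 1_F(x)$ if $x\in V$, and the weight $\lambda$ otherwise. These weights sum to at most $(2b+4)M$, and $\lambda^{|u_h|}$ is their product over $u_{j-1}$. The normalizing constant of $\mu$ is therefore at most

$$|\mathcal H_{j-1}|\sum_{i\le\hat m_{j-1}}\frac{((2b+4)M)^i}{i!}=\exp(O(m_{j-1}\ln\ell)).$$

So, for the true partial run, the left-hand side of (6) is at most

$$\ell\,|U\setminus(T\cup V)|+\ell\,|U\cap G|+o(\ell m_{j-1}).\tag{15}$$

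*Reuse of the sample.* Condition on $(W,K,X)$ and on all data of the coarse attack, including $D$ and $B_1,\dots,B_r$. For a fixed $V$, condition also on $B\cap V$. Lemma 3 then applies, and by (13) it fails for the true partial run with probability $\exp(-\Omega(\ell m_{j-1}))$. By (14), its conclusions hold for all $V\in\mathcal V_{j-1}$ simultaneously. Eve may thus choose $V$ after seeing the sample.

*Making $U\cap G$ small.* Starting from $V=V_{j-1}$, Eve performs $\lceil\hat m_{j-1}/(\epsilon m_{j-1})\rceil+1=O(1)$ passes. After each pass, as long as some level-$(j-1)$ set contains more than $\epsilon m_{j-1}$ elements of $G\setminus V$, she probes that set and adds it to $V$. Since $|G|\le2M$, there are $O(M/m_{j-1})$ additions, and $V$ stays in $\mathcal V_{j-1}$.

The set $U$ lies in a level-$(j-1)$ set, so afterwards $|(U\cap G)\setminus V|\le\epsilon m_{j-1}$. Before the additions, $G$ was disjoint from $V$. Hence a pass with $|U\cap G|>2\epsilon m_{j-1}$ reduces $|U\setminus V|$ by more than $\epsilon m_{j-1}$. By (9), some pass must have $|U\cap G|\le2\epsilon m_{j-1}$.

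In that pass, the induction hypothesis bounds (15) by $k_{j-1}$, so (6) holds. Eve does not know which pass this is, so she finally performs the covering step for every pass. Let $V_j$ be the union of the last $V$ and all the level-$j$ sets drawn. By (7), there are $O((M/m_j)\ln\ell)$ of these, and the bound follows. ∎

#### 5) Evaluation of the bound

Let $E=T\cup V_r$. Since $|U_r|\le\sigma_0M$ and $T$ is a random sample, Lemma 4 gives

$$|U_r\setminus E|\le t:=(1-\theta_1)\min\{m_r,\sigma_0M\}+o(M).$$

The true run is specified by three items:

- an element of $\mathcal H_r$, with $\exp(O(M))$ choices by (13);
- the set $U_r\cap E$, a subset of the known set $(F\cap E\cap S_r)\setminus Q_r$, with $\exp(O(M))$ choices by (10);
- the set $U_r\setminus E$, with $\exp(\ell t+O(M))$ choices by (5).

The resulting list contains $W$ with probability bounded away from zero. So (3) gives $\ln|\mathcal W|\le\ell t+O(M)$.

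Let the rate be $aC^*$ with $a>0$, and put $a'=\Delta a/(1-\theta_1)$. Letting $M\to\infty$ and using (1) and (12), we obtain

$$a'\le\sigma_0,\qquad(1-\epsilon)\theta_1\psi(\sigma_r,a')\le\kappa'_{r-1},\tag{16}$$

where

$$\kappa'_0=\kappa+\epsilon,\qquad\kappa'_j=(1-\theta_1+3\epsilon)\sqrt{\frac{2\sigma_j\kappa'_{j-1}}{(1-\epsilon)\theta_1}} .$$

Let $\epsilon\to0$ along a sequence on which each $\sigma_j/\bar p$ converges, say to $s_j$. Then $\theta_1\to\eta/\bar p$, $1-\theta_1\to\Delta/\bar p$, $a'\to\bar pa$ and $\kappa'_j\to\kappa_j$.

Since $\psi(s,a)\to\infty$ as $s\to0$, (16) forces $s_r>0$. By homogeneity of $\psi$, (11) and (16) now yield $a\le1$ and (2). In particular $\kappa_{r-1}>0$, so $s_1,\dots,s_{r-1}$ are positive. Thus $a\le a_r(\kappa)$, which completes the proof of Theorem 1. ∎

**Remark 1.** Apart from the claim about $k\le\ln M$, all the converse bounds remain valid under the weak secrecy condition $\sup I(W;Z)=o(ML)$, because (3) is applied with $P$ bounded away from zero.

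## V. Discussion

In our model, the advantage $q_0-p_0$ assumed in [1] can be maintained against an eavesdropper who chooses her primers adaptively. Bob must pay for it with key or with rounds of PCR, and Theorem 1 gives the exact trade-off for each fixed number of rounds.

The model is idealized in several ways. The pool is a set, so copy numbers carry no information. The background is random and unknown to Alice. Readers are charged for oligos, but not for primers or computation. Bob's sets in our construction consist of $O(M\log M)$ prefix classes on average, whereas Eve's attack may need far longer primer lists. The results are also asymptotic, and the powers of $\log M$ are large compared with practical values of $M$ once $r$ exceeds two or three.

We have not determined the best constants in Theorem 2, or the number of rounds needed for a logarithmic key when $\gamma=1$. Charging for primer synthesis, allowing mismatched primers to bind, and using a recognizable background such as genomic DNA are natural next steps.

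## Appendix A: Proof of Lemma 1

Implied constants may depend on $\epsilon$ and on the parameters of the model.

*Part (a).* Let $Y$ be the observed set, and put $t=\lceil(\bar p-\epsilon\Delta/4)m\rceil$. The decoder looks for the unique payload having a codeword, under the key $\xi$, that meets $Y$ in at least $t$ points. By Chernoff bounds, the stored codeword does so except with probability $\exp(-\Omega(M^{1/3}))$.

We have $\mathbb E|Y|\le s+m+sM/N=O(s)$, so $|Y|\le\ell s$ except with probability $O(1/\ell)$. Given $S_\xi$ and such a $Y$, any other codeword passes the test with probability at most

$$(e\ell s\alpha/t)^t=\exp(-(1-o(1))\ell t).$$

There are at most $|\mathcal P|J\le2\exp((\bar p-\epsilon\Delta/2)\ell m)$ such codewords. A union bound proves (a).

*Part (b).* It suffices to treat deterministic strategies that never repeat a probe. A view is then determined by a pair $z=(E,E')$, where $E$ is the probed set and $E'\subseteq E$ is the set of hits. There are at most $3^n$ such pairs over all strategies. We write the probability that the pool meets $E$ exactly in $E'$ as

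- $P_0(z)$ for the pool $B$;
- $P_X(z)$ for the pool $B\cup X$;
- $P_S(z)$ for the pool $B\cup X^\circ$, given $S^\circ=S$;
- $\bar P(z)$ for the pool $B\cup X^\circ$.

Put $k'=\ln|\mathcal K'|$ and $\Lambda=|\mathcal K'|/(n^2M^8)$. For large $A(\epsilon)$, we have $\Lambda\ge1$. We claim that, for every strategy with the stated number of probes, the view $Z$ of $B\cup X^\circ$ satisfies

$$\Pr\big\{P_{S^\circ}(Z)\le\Lambda\bar P(Z)\ \text{ and }\ P_{X^\circ}(Z)\le J\bar P(Z)\big\}\ge1-M^{-4}.\tag{17}$$

Let $\zeta=\epsilon\Delta/12$. We first bound the number of probes in $S^\circ$. Given $Z$, the classes belong to $S^\circ$ independently, because the prior and the likelihood both factor over classes. A class with no hit has posterior probability at most $s/N$.

The number of probes in those classes of $S^\circ$ that have no hit is thus a sum of independent variables in $[0,g]$, with mean at most $(\eta+1/\ell)s/\lambda$. The classes of $S^\circ$ with a hit contain at most $g|(B\cup X^\circ)\cap S^\circ|$ points. Except with probability $M^{-\omega(1)}$, the latter number is $O(s/(\lambda\ell))$, and Chernoff's bound gives

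$$|E\cap S^\circ|\le n_1:=(1+\zeta)\eta s/\lambda .$$

Given $S^\circ$, the indicators of $X^\circ$ and $B$ at successive probes in $S^\circ$ are i.i.d. So, except with probability $M^{-\omega(1)}$,

$$\ln\frac{P_{X^\circ}(Z)}{P_0(Z)}=\ell\,|X^\circ\cap E|\le(1+2\zeta)\eta\ell m\le\ln J-5\ln M .$$

Similarly, $\ln(P_{S^\circ}(Z)/P_0(Z))$ is a random walk stopped after $|E\cap S^\circ|$ steps. With $\lambda_1=\lambda+(1-\lambda)\alpha$, each step equals $\ln(\lambda_1/\lambda)$ with probability $\lambda_1$, and $\ln(1-\alpha)$ otherwise. The steps are bounded and have variance $O(\lambda m^2/s^2)$. Using $\ln(1-\alpha)\le-\alpha$, their mean is at most

$$\frac\lambda s\psi(s,m)+\alpha^2=(1+o(1))\frac\lambda s\psi(s,m).$$

Over $n_1$ steps, the variance is $O(m^2/s)=O(k')$. By Freedman's inequality, except with probability $\exp(-\Omega(k'))$, the walk stays below

$$(1+2\zeta)\eta\psi(s,m)+\zeta k'\le(1-\epsilon/4)k'$$

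during these steps. Finally, $P_0(Z)\le M^5\bar P(Z)$ except with probability $M^{-5}$, by Markov's inequality. Taking $A(\epsilon)$ large proves (17).

Now fix $w$ and a pair $z$, and define

$$f_z(S,X)=\frac{P_X(z)}{\bar P(z)}\,\mathbf 1\{P_S(z)\le\Lambda\bar P(z),\ P_X(z)\le J\bar P(z)\},\qquad\Gamma_\xi=\frac1J\sum_{i=1}^Jf_z(S_\xi,X_{\xi,w,i}).$$

We have $\mathbb Ef_z\le1$, $f_z\le J$ and $\mathbb E[f_z\mid S]\le\Lambda$. The variables $\Gamma_\xi$ are therefore i.i.d. and nonnegative, with $\mathbb E\Gamma_\xi^2\le\Lambda+1\le2\Lambda$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the lower-tail bound

$$\Pr\Big\{\frac1{|\mathcal K'|}\sum_\xi\Gamma_\xi<\mathbb Ef_z-M^{-4}\Big\}\le\exp\Big(-\frac{|\mathcal K'|M^{-8}}{4\Lambda}\Big)=e^{-n^2/4}.$$

With probability at least $1-e^{-n}$, this event occurs for none of the at most $3^n|\mathcal P|$ choices of $(z,w)$. In that case, the probability of $z$ under the codebook is at least $\bar P(z)(\mathbb Ef_z-M^{-4})$. Summing over the possible views of any one strategy, the total variation distance is at most

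$$\sum_z\bar P(z)\,(1-\mathbb Ef_z+M^{-4})\le2M^{-4},$$

by (17). ∎

## Appendix B: Proof of Lemma 3

Implied constants depend only on $\epsilon$ and $b$. Put $n_0=|\Omega_0|$, $\tau=\theta n_0$, $y=m/s$ and $\delta=\zeta\theta m/M$. Let $x_1,\dots,x_\tau$ be the sample, and let $f_t=\mathbf 1_F(x_t)$.

*The procedure.* Each hypothesis $h'$ starts with weight $\mu(h')$. Let $\mu_t$ denote the normalized weights before step $t$, and put

$$\pi_t(x)=\mu_t\{h':x\in S_{h'}\},\qquad\pi'_t(x)=\mu_t\{h':x\in u_{h'}\}.$$

Call $x$ *light at time $t$* if $\pi_t(x)\le\delta$. At step $t$, multiply the weight of $h'$ by

$$\begin{cases}(1+y)^{f_t}e^{-\lambda y},&\text{if }x_t\in S_{h'}\text{ and }x_t\text{ is light at time }t,\\ f_t/\lambda,&\text{if }x_t\in u_{h'}\text{ and }\pi'_t(x_t)\le\delta y\lambda,\\ 1,&\text{otherwise.}\end{cases}$$

The total weight stays positive, since $\delta y\lambda<1$. The outputs are

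$$\bar\mu=\frac1\tau\sum_{t=1}^\tau\mu_t,\qquad G=\{x_t:\ f_t=1,\ \pi'_t(x_t)>\delta y\lambda\}.$$

*Part (a).* Since $\sum_x\pi'_t(x)\le m^2/(M\sqrt\ell)$, at most $s/(\zeta\theta\lambda\sqrt\ell)$ points have $\pi'_t(x)>\delta y\lambda$. At least $\epsilon n_0$ points remain unsampled at each step. So $|G\setminus X|$ is stochastically dominated by a binomial variable of mean at most $s/(\zeta\epsilon\sqrt\ell)=o(M)$. Hence $|G|\le2M$ except with probability $e^{-M}$.

*Part (b).* Fix $h$. Let $I_t$ indicate that $x_t$ lies in $S_h$ and is light at time $t$. Among the points of $X\cap S_h$ that are light at time $t$, let $\nu_t$ count those outside $\{x_1,\dots,x_{t-1}\}$, and let $\nu'_t$ count those outside $T$. Put

$$\Gamma=\sum_{t=1}^\tau\frac{\nu_t}{n_0-t+1}.$$

We establish four estimates. For a suitable $\zeta'$ depending on $\zeta,\epsilon,b$, each fails with probability at most $\exp(-\zeta'\theta m^2/M)$.

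First, let $\Phi$ be the final total weight. Given the past and $x_t\notin X$, every multiplier has mean at most $1$. If $x_t\in X$, the two thresholds ensure that the total weight grows by a factor of at most $1+2\delta y$. Thus $\mathbb E[\Phi(1+2\delta y)^{-|X\cap T|}]\le1$, and Markov's inequality gives

$$\ln\Phi\le3\delta yM=3\zeta\theta my.\tag{18}$$

Second, the conditional means of the terms $I_t(f_t-\lambda)$ sum to $(1-\lambda)\Gamma$. Their conditional variances sum to at most $\theta(s+M)/\epsilon$. Freedman's inequality gives

$$\sum_tI_t(f_t-\lambda)\ge(1-\lambda)\Gamma-\zeta\theta m.\tag{19}$$

Third, Chernoff's bound gives

$$\lambda\sum_tI_t\le\lambda|S_h\cap T|\le(1+\zeta)\theta s.\tag{20}$$

Fourth, given the first $t-1$ steps, $\nu'_t$ is hypergeometric with mean $\nu_t(1-\theta)n_0/(n_0-t+1)$. Since $\nu_t\le M$, its deviation $d_t$ from this mean satisfies $\mathbb Ee^{vd_t}\le e^{v^2M/8}$ for all real $v$. By convexity, so does the average of the $d_t$. Therefore

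$$\frac1\tau\sum_t\nu'_t\le\frac{1-\theta}\theta\,\Gamma+\zeta m.\tag{21}$$

Assume (6) and (18)–(21). Suppose, for a contradiction, that more than $(1-\theta)m$ points of $(X\cap S_h)\setminus T$ satisfy $\frac1\tau\sum_t\pi_t(x)\le\zeta\delta$. Each of them is light for at least a fraction $1-\zeta$ of the steps. By (21) and $1-\theta\ge\epsilon$, it follows that $\Gamma\ge(1-O(\zeta))\theta m$.

The logarithms of the multipliers that $h$ receives on $S_h$ sum to

$$\ln(1+y)\sum_tI_t(f_t-\lambda)-\big(y-\ln(1+y)\big)\lambda\sum_tI_t .$$

For large $M$ we have $\lambda\le\zeta$. By (19), (20) and $s(y-\ln(1+y))\le my/2$, this sum is at least

$$\theta\big[m\ln(1+y)-s(y-\ln(1+y))\big]-O(\zeta)\theta my=\theta\psi(s,m)-O(\zeta)\theta my .$$

Since $u_h\subseteq X$, the multipliers on $u_h$ contribute exactly $\ell|(u_h\cap T)\setminus G|$ to the logarithm of the weight. The final weight of $h$ is at most $\Phi$. So (6) and (18) give

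$$\epsilon\,\theta\,\psi(s,m)\le O(\zeta)\,\theta my .$$

However, $y\le1/\epsilon$ and (1) imply $\psi(s,m)\ge\epsilon my/4$. This is a contradiction once $\zeta$ is small enough in terms of $\epsilon$ and $b$. ∎
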